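# Minimax Rates for Stochastic Resource Allocation with Ramping and Energy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately any algorithm can solve the multi-period demand response problem of Yi, Lei and Hong when resources are observed with noise. There are $n$ agents and $T$ periods. Agents have power and ramping limits, and at most $s\ge1$ of them also have a total-energy limit. Loads lie in $[-1,1]$, and costs are 1-strongly convex and separable over periods. The optimal price and the marginal costs are $O(B)$ with $B\ge1$, and the total noise variance is at most $\sigma^2$. For $n\ge s+4$ and $T\ge24s$, we prove that the minimax mean squared error of centralized estimators after $k$ rounds, in the maximum norm, is
$$\min\{1,\ B\sigma/\sqrt k,\ T^{2s+1}\sigma^2/k\}$$
up to absolute constants. With no bound $B$, unit noise and $n>s=T-2$, a small constant error requires $T^{(2+o(1))T}$ rounds. The lower bounds apply to every distributed algorithm. In particular, even for $B=\sigma=1$, no algorithm has a mean squared error bound $\mathrm{poly}(n,T)\,k^{-\beta}$ with $\beta>1/2$. The averaged algorithm of Yi, Lei and Hong attains every $\beta<1/2$, with a constant polynomial in $n$, $T$ and the inverse spectral gap of the network.

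## 1. Introduction

In a resource allocation (RA) problem, agents divide a common resource so as to minimize the sum of their costs. Multi-period demand response is a basic example. Load aggregators must jointly follow a generation schedule, each within its own limits on power, ramping and total energy.

Yi, Lei and Hong [1] gave a distributed stochastic approximation (SA) algorithm for RA with noisy gradients, noisy resource observations, noisy channels and random graphs. They established almost sure convergence and applied the algorithm to this demand response model. Uncertain resources were also treated in [2]. An $O(1/k)$ mean squared rate for an approximate stochastic RA problem was obtained in [3], and asymptotic normality of a related unconstrained primal-dual method in [4].

For strongly convex problems with noisy gradients and a known feasible set, $1/k$ is the optimal rate [5]. Local minimax theory expresses its constant through the sensitivity of the solution [6, 7]. Resource noise is different, because it moves the feasible set. Under such perturbations solutions are in general only Hölder continuous with exponent $1/2$ [8]. For polyhedral sets they are Lipschitz, with a constant controlled by subdeterminants or circuit imbalances [9, 10, 11]. Totally unimodular systems with extra rows are studied in [12], and general $0/1$ matrices can be extremely ill-conditioned [13].

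These results do not determine the constant for demand response, whose constraints are very special. Power and ramping limits involve only single loads and differences of consecutive loads. Without ramping limits the feasible sets are generalized polymatroids [14]. One might therefore hope to strengthen [1] to a $1/k$ rate with a moderate constant. We show that this is impossible. To our knowledge, no earlier lower bound for this model grows faster than a polynomial in the horizon.

The contributions, under Assumptions 1–4 below, are as follows.

(i) For $n\ge s+4$ and $T\ge12s$, the worst-case Lipschitz constant of the optimal allocation, from $\ell_1$ to $\ell_\infty$, lies between $(T-3)^s$ and $T^s$. Thus each energy-limited agent can multiply an error in the resource by about $T$. With $T-1$ agents and $s=T-2$, the factor is at least $(T-2)!$.

(ii) For $n\ge s+4$ and $T\ge24s$, the minimax risk is determined up to absolute constants, simultaneously in all parameters. The hard instances have costs with identity Hessian, and all agents have the same time-invariant power and ramping limits. They satisfy the assumptions of [1].

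(iii) With bounded prices and the network model of [1], the exponent $1/2$ is the exact threshold for rates with polynomial constants. Averaging the algorithm of [1] comes arbitrarily close to it.

The upper bounds adapt standard arguments, which are credited where they are used. The main new ingredients are the constructions in Sections 3.1 and 3.2.

Section 2 formulates the problem, and Section 3 proves the minimax bounds. Section 4 gives consequences for the SA algorithm and examples, and Section 5 concludes.

## 2. Problem Formulation and Minimax Risk

We begin with notation. An *interval* $[a,b]$ of periods is a nonempty set of consecutive integers in $\{1,\dots,T\}$. The indicator vector of an interval $I$ is $\mathbf 1_I$, the all-ones vector is $\mathbf 1$, and $e_t$ is the $t$th unit vector. The Euclidean norm is $\|\cdot\|$. For $W=col\{w_1,\dots,w_n\}$ with $w_i\in\mathbf R^T$, write $\Sigma W=\sum_iw_i$. The projection onto a closed convex set $\Omega$ is $P_\Omega$, and its normal cone is $N_\Omega$.

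For $h\in\mathbf R^T$ put $h_0=h_{T+1}=0$ and define
$$\Delta h=(h_{t+1}-h_t)_{t=0}^T,\qquad \|h\|_{\rm v}=\tfrac12\|\Delta h\|_1 .$$
Then $\|\mathbf 1_I\|_{\rm v}=1$ and $\|h\|_{\rm v}\le\|h\|_1\le\sqrt T\|h\|$. Slicing the positive and negative parts of $h$ into level sets gives a finite sum over intervals
$$h=\sum_J\gamma_J\mathbf 1_J,\qquad\sum_J|\gamma_J|=\|h\|_{\rm v}.\tag{1}$$

### 2.1 Problem Formulation

The demand response problem of [1, Section 4] is
$$\min\ f(X)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad\Sigma X=d:=\sum_{i=1}^nd_i,\quad x_i\in\Omega_i .\tag{2}$$

**Assumption 1.** Each $\Omega_i\subset[-1,1]^T$ is defined by bounds on the loads $x_t$ (power limits) and on the differences $x_{t+1}-x_t$ (ramping limits). For at most $s$ agents there are also bounds on $\langle\mathbf 1,x\rangle$ (energy limits). Each $\Omega_i$ has nonempty interior, and at each of its points the active constraint gradients are linearly independent. Problem (2) is feasible, and $\|d_i\|_\infty\le1$.

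**Assumption 2.** $f_i(x)=\sum_tf_{it}(x_t)$, where each $f_{it}$ is 1-strongly convex and has a Lipschitz derivative.

The solution $X^*=X^*(d)$ is unique. The constraints are polyhedral, so a feasible $X^*$ is optimal exactly when there is a price $\lambda^*\in\mathbf R^T$ with
$$\lambda^*-\nabla f_i(x_i^*)\in N_{\Omega_i}(x_i^*),\qquad i=1,\dots,n.\tag{3}$$

The next assumption has a parameter $B\in[1,\infty]$ and is void when $B=\infty$.

**Assumption 3.** Some price satisfies (3) with $\|\lambda^*\|\le B$, and $|f_{it}'|\le8B$ on $[-1,1]$.

In round $k=0,1,\dots$, agent $i$ observes $d_i+\delta_i(k)$.

**Assumption 4.** The noises $\delta_i(k)$ have zero mean, are independent across agents, and are i.i.d. across rounds. Moreover $\sum_iE\|\delta_i(k)\|^2\le\sigma^2$, where $\sigma>0$.

### 2.2 SA-based Algorithm and Minimax Risk

The algorithm of [1] is
$$\begin{aligned}
x_i(k+1)&=P_{\Omega_i}\big(x_i+\alpha_k(\lambda_i-\nabla f_i(x_i)-\nu_i)\big),\\
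\lambda_i(k+1)&=\lambda_i+\alpha_k\Big(d_i+\delta_i-x_i-\sum_ja_{ij}(\lambda_i-\lambda_j-\zeta_{ij}+z_i-z_j-\xi_{ij})\Big),\\
z_i(k+1)&=z_i+\alpha_k\sum_ja_{ij}(\lambda_i-\lambda_j-\zeta_{ij}),
\end{aligned}\tag{4}$$
where the right-hand sides are evaluated at round $k$. Here $[a_{ij}(k)]$ is the $0/1$ adjacency matrix of a random graph with Laplacian $L(k)$. The gradient noise is $\nu_i$, and the channel noises are $\zeta_{ij}$ and $\xi_{ij}$. The following assumption is used only in Section 4.

**Assumption 5.** The $L(k)$ are i.i.d. Their mean $\bar L$ is symmetric, with second smallest eigenvalue $\rho>0$. Both $L(k)$ and $\delta_i(k)$ are independent of the past. Given the past, $\nu_i(k)$ has zero mean and second moment at most $\sigma^2$. The same holds for $\zeta_{ij}(k)$ and $\xi_{ij}(k)$ given the past and $L(k)$.

An *estimator* $\hat X$ is any randomized measurable function of the observations from the first $k$ rounds. It may use all the $f_i$, all the $\Omega_i$ and the noise laws. Define
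$$R_k=\inf_{\hat X}\ \sup\ E\|\hat X-X^*\|_\infty^2,$$
where the supremum is over instances satisfying Assumptions 1–4 with the given $n,T,s,B,\sigma$.

**Remark 2.1.** The model of [1] includes exact gradients, noiseless channels and the complete graph. In that case the $k$th iterate of any distributed algorithm that learns the $d_i$ only from the observations is an estimator. Lower bounds on $R_k$ therefore apply to it. They also hold for the Euclidean error, since $\|\cdot\|\ge\|\cdot\|_\infty$.

## 3. Minimax Analysis

The argument runs as follows. Lemma 3.1 and Theorem 3.2 bound the sensitivity of $X^*(d)$. Lemmas 3.3 and 3.4 construct directions in which large changes of the individual loads nearly cancel. Lemma 3.5 shows that optimal allocations can be made to move in these directions, and Lemma 3.6 turns this into a risk bound. Theorem 3.7 is the main result.

A *pattern* gives each agent a family of pairwise disjoint intervals, called its *blocks*, and *marks* some of the agents. Let $\mathcal V_i$ be the space of vectors that are constant on each block of agent $i$ and zero outside its blocks. If $i$ is marked, we also require $\langle\mathbf 1,w\rangle=0$. Blocks represent runs of binding ramping limits, and marks represent binding energy limits. The pattern is *rigid* if $\Sigma$ is injective on $\mathcal V=\prod_i\mathcal V_i$.

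Throughout, $r=\min\{s,T\}$.

**Lemma 3.1.** *If a rigid pattern has at most $s$ marked agents, then $\|W\|_\infty\le T^r\|\Sigma W\|_{\rm v}$ for all $W\in\mathcal V$.*

**Proof.** A marked agent with fewer than two blocks has $\mathcal V_i=\{0\}$, so we delete its blocks and its mark. Every remaining marked agent has $\dim\mathcal V_i\ge1$, and rigidity gives $\dim\mathcal V\le T$. Hence at most $r$ marks remain.

Write $w_i=\sum_Iy_{iI}\mathbf 1_I$ and $h=\Sigma W$. Form a matrix $M$ with one column for each pair $(i,I)$. The top $T+1$ entries of this column are $\Delta\mathbf 1_I$. Below them is one row for each marked agent $j$, with entry $|I|$ if $i=j$ and $0$ otherwise. By rigidity $M$ has full column rank, and by (1),
$$My=\sum_J\gamma_J\,col\{\Delta\mathbf 1_J,0\}.$$

Append the columns $col\{\Delta\mathbf 1_J,0\}$ to $M$. In the enlarged matrix, all minors of the top part lie in $\{0,\pm1\}$ by Lemma A.1(a). Each bottom row has $\ell_1$ norm at most $T$. Expanding along the bottom rows shows that every minor has absolute value at most $T^r$.

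Choose rows of $M$ that form a nonsingular square matrix. Its determinant is a nonzero integer, so Cramer's rule gives $|y_{iI}|\le T^r\sum_J|\gamma_J|$. ∎

The next proof uses the conformal decomposition argument of proximity theory [9, 10, 11].

**Theorem 3.2.** *Under Assumptions 1 and 2, any two feasible totals $d,d'$ satisfy*
$$\|X^*(d')-X^*(d)\|_\infty\le T^r\|d'-d\|_{\rm v}\le T^r\|d'-d\|_1 .\tag{5}$$

**Proof.** Put $X=X^*(d)$, $X'=X^*(d')$ and $U=X'-X$. Consider the following linear forms $\ell(W)$:

- the entries $w_{it}$;
- the differences $w_{i,t+1}-w_{it}$;
- the sums $\langle\mathbf 1,w_i\rangle$ of the energy-limited agents;
- the entries of $\Delta\Sigma W$.

Let $K$ be the cone on which each $\ell$ is nonnegative, nonpositive or zero according as $\ell(U)$ is positive, negative or zero. It contains no line. By Lemma A.1(b), $U=\sum_pW^p$ with each $W^p$ on an extreme ray of $K$.

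Let $U^0$ be the sum of the terms with $\Sigma W^p=0$. Both $U^0$ and $U-U^0$ belong to $K$. Hence $\ell(X+U^0)$ and $\ell(X'-U^0)$ lie between $\ell(X)$ and $\ell(X')$ for every form $\ell$. So $X+U^0$ is feasible for $d$, and $X'-U^0$ is feasible for $d'$. Convexity in each coordinate gives
$$f(X+U^0)+f(X'-U^0)\le f(X)+f(X').$$
By uniqueness of the solutions, $U^0=0$.

Now let $W$ be a term with $\Sigma W\ne0$. Take as blocks of agent $i$ the maximal intervals on which $w_i$ is a nonzero constant. Mark $i$ if it is energy-limited and $\langle\mathbf 1,w_i\rangle=0$. Then $W\in\mathcal V$.

This pattern is rigid. Indeed, suppose $W'\in\mathcal V$ and $\Sigma W'=0$. Every form that vanishes at $W$ vanishes at $W'$, so $W\pm\tau W'\in K$ for small $\tau>0$. By extremality $W'$ is a multiple of $W$, and $\Sigma W\ne0$ forces $W'=0$.

Lemma 3.1 now gives $\|U\|_\infty\le T^r\sum_p\|\Sigma W^p\|_{\rm v}$. The vectors $\Delta\Sigma W^p$ lie in a common orthant, so the last sum equals $\|\Sigma U\|_{\rm v}$. ∎

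### 3.1 Amplifying patterns

The first construction chains $s$ marked agents, each of which multiplies an imbalance by $T-3$. Four unmarked agents pass the imbalance from one stage to the next.

**Lemma 3.3.** *Let $s\ge1$ and $T\ge12s$. There is a rigid pattern with $s$ marked and four unmarked agents, and a vector $V\in\mathcal V$, such that*
$$\|V\|_\infty=1,\qquad\|V\|_1\le7,\qquad\|\Sigma V\|_1=(T-3)^{-s},\qquad\|\Sigma V\|\le3T^{-s-1/2}.$$

**Proof.** Put $q=\lfloor T/4\rfloor$, and for $0\le j\le s$ put
$$c_j=2q+4j,\qquad y_j=q(3-T)^j .$$
Then $q\ge T/5$ and $c_s+2\le T$. The table lists the blocks and the values of an unnormalized vector $\tilde V$. The indices range over $1\le j\le s$ and $1\le u<q$.

| Agent | Type | Block | Value |
|---|---|---|---|
| $j$ (marked) | long | $[1,c_j-2]$ and $[c_j+2,T]$ | $-y_{j-1}$ |
| $j$ (marked) | center | $\{c_j\}$ | $-y_j$ |
| $s+1$ | input | $[2u,2u+1]$ | $u$ |
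| $s+2$ | input | $[2u+1,2u+2]$ | $-u$ |
| $s+1$ | link $j$ | $[c_{j-1},c_j-2]$ | $y_{j-1}$ |
| $s+2$ for odd $j$, $s+3$ for even $j$ | link $j$ | $[c_{j-1}+1,c_j+1]$ | $-y_{j-1}$ |
| $s+1$ | output | $\{c_s\}$ | $y_s$ |
| $s+4$ | base | $[1,T]$ | $y_0+\dots+y_{s-1}$ |

The blocks of each agent are disjoint. The long blocks of agent $j$ have total length $T-3$, so its entries sum to zero. Hence $\tilde V\in\mathcal V$.

*The sum.* Let $h=e_2+e_4+\dots+e_{2q}$. The input blocks contribute
$$\sum_{u<q}u(e_{2u}-e_{2u+2})=h-y_0e_{c_0}.$$
The two links $j$ contribute $y_{j-1}(e_{c_{j-1}}-\mathbf 1_{[c_j-1,c_j+1]})$. Together with agent $j$ they contribute
$$y_{j-1}e_{c_{j-1}}-y_je_{c_j}-y_{j-1}\mathbf 1 .$$
Summing over $j$ and adding the input, output and base blocks gives $\Sigma\tilde V=h$.

*Rigidity.* Let $W\in\mathcal V$ with $\Sigma W=0$. View a block $[a,b]$ as an edge between the nodes $a-1$ and $b$, carrying the value of $W$ on that block. The equation $\Delta\Sigma W=0$ says that the signed values at each node sum to zero. So if all edges but one at a node vanish, the last one vanishes too.

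The input blocks form the paths $1,3,\dots,2q-1$ and $2,4,\dots,2q$. The only other edges that meet these paths are the two links 1, at the nodes $2q-1$ and $2q$. Starting from the nodes 1 and 2, all these edges vanish.

Suppose both links $j$ vanish. The nodes $c_j-2$ and $c_j+1$ have degree two, so both long blocks of agent $j$ vanish. Since $j$ is marked, its center vanishes. The nodes $c_j-1$ and $c_j$ also have degree two. Hence both links $j+1$ vanish if $j<s$, and the output vanishes if $j=s$.

By induction only the base block can be nonzero, and it vanishes because $\Sigma W=0$.

*Norms.* Since $T-3\ge9$, we have $\|\tilde V\|_\infty=|y_s|$ and $\sum_{j=1}^s|y_j|\le\frac98|y_s|$. The contributions to $\|\tilde V\|_1$ are:

- $2|y_j|+8|y_{j-1}|\le3|y_j|$ from agent $j$ and the links $j$;
- at most $2q^2\le|y_s|$ from the inputs;
- $|y_s|$ from the output;
- at most $T|y_{s-1}|\le\frac43|y_s|$ from the base, because the $y_j$ alternate in sign.

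Their total is less than $7|y_s|$. Set $V=\tilde V/|y_s|$. Then $\|\Sigma V\|_1=(T-3)^{-s}$ and $\|\Sigma V\|=q^{-1/2}(T-3)^{-s}$. Bernoulli's inequality gives $(T-3)^s\ge\frac34T^s$, and $\frac43\sqrt5<3$. ∎

The second construction spends only one period per stage, so it allows $s$ close to $T$.

**Lemma 3.4.** *Let $1\le s\le T-2$ and $\Gamma=(T-2)!/(T-2-s)!$. There is a rigid pattern with $s$ marked agents and one unmarked agent, and a vector $V\in\mathcal V$, such that $\|V\|_\infty=1$ and $\|\Sigma V\|=\|\Sigma V\|_1\le1/\Gamma$.*

**Proof.** List the periods from alternating ends:
$$t_1,t_2,t_3,t_4,\ldots=1,\ T,\ 2,\ T-1,\ldots$$
For $j\le s$, the set $\{t_j,\dots,t_T\}$ is an interval with $t_{j+1}$ as an endpoint. Removing this endpoint leaves an interval $I_j$ of length $T-j$. Mark agent $j$ and give it the blocks $I_j$ and $\{t_{j+1}\}$. Then $\mathcal V_j$ is spanned by
$$g_j=e_{t_j}-(T-j)e_{t_{j+1}}+\sum_{l\ge j+2}e_{t_l}.$$
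Give agent $s+1$ the singleton blocks $\{t_l\}$ for $l>s$.

In the order $t_1,\dots,t_T$, the vectors $g_1,\dots,g_s,e_{t_{s+1}},\dots,e_{t_T}$ form a triangular matrix with unit diagonal. So the pattern is rigid, and we can write
$$e_1=\sum_{j\le s}y_jg_j+\sum_{l>s}y_le_{t_l}.$$
Comparing coordinates gives $y_1=1$ and
$$y_{j+1}=(T-j)y_j-\sum_{l<j}y_l,\qquad1\le j\le s.$$

Suppose $y_j>0$ and $y_j\ge\sum_{l<j}y_l$, as holds for $j=1$. Then $y_{j+1}\ge(T-j-1)y_j$. If $j<s$, this is at least $2y_j\ge\sum_{l\le j}y_l$, so the induction continues. Therefore
$$y_{s+1}\ge\prod_{j=1}^s(T-j-1)=\Gamma .$$
The element of $\mathcal V$ with sum $e_1$ thus has maximum norm at least $\Gamma$. Normalizing it gives $V$. ∎

### 3.2 Realization

We now turn patterns into instances of (2). Unused agents are unmarked and have no blocks.

**Lemma 3.5.** *Consider a rigid pattern whose blocks lie in $[1,H]$, where $H\le T$. Suppose it has $p\le s$ marked agents, each with at least one block. Let $V\in\mathcal V$ have $\|V\|_\infty=1$, and suppose*
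$$1\le B<\infty,\qquad0<\theta\le\tfrac18,\qquad\theta H^{p+1/2}\|V\|_1\le B.\tag{6}$$
*Then there are sets $\Omega_i$, costs $f_i(x)=\frac12\|x-b_i\|^2$ and a point $X^0$ with the following property. For every $|\tau|\le\theta$, the instance with $d_i=\frac1n\Sigma(X^0+\tau V)$ satisfies Assumptions 1–3 and has the solution $X^0+\tau V$.*

**Proof.** *The price.* We first work on the horizon $H$. By rigidity, $\Sigma W\mapsto\langle V,W\rangle$ is a well-defined linear functional on $\Sigma\mathcal V$. By Lemma 3.1, its norm with respect to $\|\cdot\|_{\rm v}$ is at most $A:=H^p\|V\|_1$. Extend it by the Hahn–Banach theorem, represent the extension by a vector $\lambda$, and pad $\lambda$ with zeros to length $T$. Then
$$\lambda-v_i\perp\mathcal V_i\ \text{ for all }i,\qquad|\langle\lambda,\mathbf 1_I\rangle|\le A\ \text{ for all intervals }I.\tag{7}$$
In particular $\|\lambda\|_\infty\le A$. By (6), $\theta\|\lambda\|\le\theta\sqrt HA\le B$ and $\theta A\le B$.

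*The sets.* Let $\eta=1/(16T)$ and
$$\Omega=\{x:\ |x_t|\le1\ \ (t\le T),\quad|x_{t+1}-x_t-\eta|\le1\ \ (t<T)\}.$$
Fix an agent $i$. Choose signs $\chi_t\in\{\pm1\}$ so that $\chi_{t+1}=-\chi_t$ exactly when $t$ and $t+1$ lie in the same block of $i$. Define
$$x^0_{it}=\begin{cases}\chi_t/2+\eta t+\omega_i,&t\text{ in a block of }i,\\ \chi_t,&\text{otherwise,}\end{cases}$$
where $\omega_i\in[0,1/16]$.

If $i$ is unmarked, take $\omega_i=0$ and $\Omega_i=\Omega$. If $i$ is marked, take
$$\Omega_i=\{x\in\Omega:\ \langle\mathbf 1,x\rangle\le\langle\mathbf 1,x_i^0\rangle\},$$
and choose $\omega_i$ so that this energy limit is active at no vertex of $\Omega$. Only finitely many values of $\omega_i$ are excluded.

Let $x=x_i^0+\tau v_i$ with $|\tau|\le\theta$. On the blocks we have $\chi_tx_t\in[\frac14,\frac34]$, and off the blocks $\chi_tx_t=1$. Within a block, $x_{t+1}-x_t-\eta=\chi_{t+1}$. All other consecutive entries have the same sign and differ by at most $\frac34$. Hence $x\in\Omega_i$, and its active constraints have the outward normals

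- $\chi_te_t$, for $t$ outside the blocks;
- $\chi_{t+1}(e_{t+1}-e_t)$, for $t$ and $t+1$ in the same block;
- $\mathbf 1$, if $i$ is marked.

Call this set $\mathcal A_i$. It does not depend on $\tau$.

*Constraint qualification.* At any point of $\Omega_i$, the active ramping limits join the periods into maximal runs, possibly of length one. Two entries of a run at distance $m\ge1$ differ by an integer plus $m\eta$, which is not an integer. So each run contains at most one active power limit. The active power and ramping gradients are therefore independent.

If some run has no active power limit, its indicator is orthogonal to these gradients but not to $\mathbf 1$. Then $\mathbf 1$ is independent of them. Otherwise the point is a vertex of $\Omega$, where the energy limit is inactive.

Independence also gives a direction that strictly relaxes all active constraints, so $\Omega_i$ has nonempty interior. Finally, $d_i$ is an average of points of $[-1,1]^T$. Thus Assumption 1 holds.

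*The costs.* Put $b_i=x_i^0+2B\sum_{a\in\mathcal A_i}a$. Each coordinate occurs in at most three of the normals. Hence $\|b_i\|_\infty\le7B$, and $|f'_{it}|\le8B$ on $[-1,1]$. Moreover,
$$\tau\lambda-\nabla f_i(x_i^0+\tau v_i)=2B\sum_{a\in\mathcal A_i}a+\tau(\lambda-v_i).\tag{8}$$

We claim that $\lambda-v_i$ is a linear combination of $\mathcal A_i$ with coefficients of absolute value at most $2A$. Let $\bar\lambda_I$ be the mean of $\lambda$ on a block $I$. By (7), $\lambda-v_i$ has the same mean $\mu$ on every block of $i$, where $\mu=0$ for unmarked $i$. For marked $i$, the equation $\langle\mathbf 1,v_i\rangle=0$ shows that $\mu$ is the mean of $\lambda$ over the union of the blocks. In both cases $|\mu|\le A$.

Off the blocks, $\lambda-v_i-\mu\mathbf 1$ has the entries $\lambda_t-\mu$, of absolute value at most $2A$. On a block $I=[t_0,t_1]$ it has the entries $\lambda_t-\bar\lambda_I$, so there it equals
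$$-\sum_{t=t_0}^{t_1-1}\Big(\sum_{u=t_0}^t(\lambda_u-\bar\lambda_I)\Big)(e_{t+1}-e_t).$$
By (7), each inner sum has absolute value at most $2A$. This proves the claim.

Since $|\tau|A\le B$, the vector (8) is a nonnegative combination of $\mathcal A_i$. So (3) holds with the price $\tau\lambda$, whose norm is at most $B$. ∎

Taking $B$ large in Lemma 3.5 proves contribution (i). The constant $T^r$ in (5) cannot be lowered below $(T-3)^s\ge\frac34T^s$ when $n\ge s+4$ and $T\ge12s$. It cannot be lowered below $\Gamma$ when $n\ge s+1$ and $T\ge s+2$.

### 3.3 Minimax rate

Write $\varepsilon=\sigma/\sqrt k$.

**Lemma 3.6.** *In the setting of Lemma 3.5, suppose also that $\theta\|\Sigma V\|\le\varepsilon/2$. Then $R_k\ge\theta^2/2$.*

**Proof.** Let $h=\Sigma V$, which is nonzero by rigidity. Take the two instances $\tau=\pm\theta$. In both, let the noises be independent standard Gaussian multiples of $\sigma h/(\sqrt n\|h\|)$. The instances have the same costs, sets and noise laws.

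Each observed mean differs between the two instances by $2\theta h/n$. The Kullback–Leibler divergence between the laws of the $nk$ observations is therefore
$$nk\,\frac{(2\theta\|h\|/n)^2}{2\sigma^2/n}=\frac{2\theta^2\|h\|^2}{\varepsilon^2}\le\frac12 .$$
The two solutions are at distance $2\theta$ in the maximum norm, so Lemma A.2 applies. ∎

**Theorem 3.7.** *Let $k,s\ge1$ and $B\in[1,\infty]$, and put*
$$\Psi_k=\min\Big\{1,\ \frac{B\sigma}{\sqrt k},\ \frac{T^{2\min\{s,T\}+1}\sigma^2}{k}\Big\}.$$
*The minimax risk under Assumptions 1–4 satisfies the following.*

*(i) $R_k\le4\Psi_k$.*

*(ii) If $n\ge s+4$ and $T\ge24s$, then $R_k\ge10^{-6}\,\Psi_k$.*

*(iii) If $n\ge s+1$, $T\ge s+2$ and $B=\infty$, then*
$$R_k\ge\frac1{128}\min\Big\{1,\ \Big(\frac{(T-2)!}{(T-2-s)!}\Big)^2\frac{16\sigma^2}{k}\Big\}.$$

**Proof.** (i) Given the costs and sets, let $\mathcal D$ be the set of feasible totals that admit a price of norm at most $B$. For finite $B$ it is compact, because (3) is a closed condition. For $B=\infty$ it is the compact set $\sum_i\Omega_i$.

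Let $\bar d$ be the mean of the $k$ observed totals. Let $\hat d$ be the lexicographically first nearest point of $\mathcal D$ to $\bar d$, and set $\hat X=X^*(\hat d)$. Since $d\in\mathcal D$, we have $\|\hat d-d\|\le2\|\bar d-d\|$. Hence $E\|\hat d-d\|^2\le4\varepsilon^2$.

Let $\hat\lambda$ be a price for $\hat d$ of norm at most $B$. Strong convexity and (3) give the standard estimate
$$\|\hat X-X^*\|^2\le\langle\hat\lambda-\lambda^*,\hat d-d\rangle\le2B\|\hat d-d\|.$$
Theorem 3.2 gives $\|\hat X-X^*\|_\infty^2\le T^{2r+1}\|\hat d-d\|^2$, and trivially $\|\hat X-X^*\|_\infty^2\le4$. Taking expectations proves (i).

(ii) It suffices to treat finite $B$, since the class of instances grows with $B$. Call a pair of integers $(p,H)$ *admissible* if $1\le p\le s$ and $12p\le H\le T$, and put $G=H^{p+1/2}$. Apply Lemma 3.3 with $(p,H)$ in place of $(s,T)$, and take
$$\theta=\tfrac18\min\{1,\ B/G,\ G\varepsilon\}.$$
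Since $\|V\|_1\le7$ and $\|\Sigma V\|\le3/G$, the hypotheses of Lemmas 3.5 and 3.6 hold. Hence
$$R_k\ge\tfrac1{128}\min\{1,\ B/G,\ G\varepsilon\}^2.\tag{9}$$

It remains to choose $G$. List the admissible pairs lexicographically. The first has $G=12^{3/2}<42$, and the last has $G=T^{s+1/2}$. Increasing $H$ by one multiplies $G$ by at most $e^{1/8}$. Passing from $(p,T)$ to $(p+1,12(p+1))$ multiplies it by
$$12(p+1)\Big(\frac{12(p+1)}T\Big)^{p+1/2}\le12(p+1)\,2^{-p-1/2}<9,$$
where we used $T\ge24s$. So for every $g\in[1,T^{s+1/2}]$, the first listed $G$ with $G\ge g$ satisfies $G\le42g$. By (9),
$$R_k\ge\frac{\min\{1,\ B/g,\ g\varepsilon\}^2}{128\cdot42^2}.$$

If $\varepsilon>B$, take $g=1$, and the numerator is $1$. Otherwise take $g=\min\{\sqrt{B/\varepsilon},\,T^{s+1/2}\}$. Then $B/g\ge g\varepsilon$, and the numerator equals $\Psi_k$. Finally, $128\cdot42^2<10^6$.

(iii) Use Lemma 3.4 with $\theta=\frac18\min\{1,4\Gamma\varepsilon\}$. Apply Lemmas 3.5 and 3.6 with any finite $B$ large enough for (6). ∎

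**Remark 3.8.** The lower bounds do not rely on degenerate noise. With isotropic noise $N(0,\frac{\sigma^2}{nT}I)$, the divergence in Lemma 3.6 is multiplied by $T$. So they hold with $\sigma^2/T$ in place of $\sigma^2$.

Nor do they rely on near infeasibility. Add two agents without blocks and with opposite signs $\chi_t$, so that their loads are $\mathbf 1$ and $-\mathbf 1$. Since $[-\frac14,\frac14]^T\subset\Omega$, every total within maximum-norm distance $\frac12$ of $d$ is then feasible.

## 4. Demand Response Management and Examples

We now compare algorithm (4) with the lower bound. The next lemma combines the Lyapunov function of [1] with the averaging argument of [15].

**Lemma 4.1.** *Suppose Assumptions 1–5 hold with $B<\infty$, and let $0<\beta<1/2$. There is a polynomial $Q$ in $n,T,B,\sigma,1/\rho$ with the following property. Run (4) from $x_i(0)\in\Omega_i$ and $\lambda_i(0)=z_i(0)=0$, with*
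$$\alpha_k=a(k+1)^{\beta-1},\qquad a=\sqrt{(1-2\beta)/(2Q)}.$$
*Then $\bar X(k)=\sum_{l<k}\alpha_lX(l)/\sum_{l<k}\alpha_l$ satisfies*
$$E\|\bar X(k)-X^*\|^2\le3Q^{3/2}(1-2\beta)^{-1/2}\,k^{-\beta}.$$

**Proof.** Stack the variables as $S=col\{X,\Lambda,Z\}$. Put $\mathbf L=\bar L\otimes I_T$ and $D=col\{d_1,\dots,d_n\}$. Algorithm (4) projects $S(k)+\alpha_kY(k)$ onto $\prod_i\Omega_i\times\mathbf R^{2nT}$. Given the past, $Y(k)$ has mean $J(S(k))$, where
$$J(S)=col\{\Lambda-\nabla f(X),\ D-X-\mathbf L(\Lambda+Z),\ \mathbf L\Lambda\}.$$

Let $\Lambda^*=\mathbf 1_n\otimes\lambda^*$, and let $Z^*$ be the least-norm solution of $\mathbf LZ^*=D-X^*$. It exists because $\Sigma(D-X^*)=0$, and $\|Z^*\|\le2\sqrt{nT}/\rho$. By (3), strong convexity and the symmetry of $\mathbf L\succeq0$,
$$\langle S-S^*,J(S)\rangle\le-\|X-X^*\|^2\qquad\text{for }X\in\textstyle\prod_i\Omega_i .$$

Put $u_k=1+\|S(k)-S^*\|^2$. We have $\|L(k)\|\le2n$, $\|\nabla f(X(k))\|\le8B\sqrt{nT}$ and $\|D-X(k)\|\le2\sqrt{nT}$. Together with the bounds on $S^*$ and on the noises, these give a polynomial $Q$ with
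$$u_0\le Q,\qquad E\|Y(k)\|^2\le Q\,Eu_k .$$
Since the projection is nonexpansive,
$$Eu_{k+1}\le(1+Q\alpha_k^2)Eu_k-2\alpha_kE\|X(k)-X^*\|^2 .$$

The choice of $a$ gives $Q\sum_k\alpha_k^2\le1$, so $Eu_k\le eQ$. Summing over $k$ gives $\sum_k\alpha_kE\|X(k)-X^*\|^2\le2Q$. Jensen's inequality and $\sum_{l<k}\alpha_l\ge ak^\beta$ finish the proof. ∎

No algorithm can pass the exponent $1/2$ with a polynomial constant.

**Corollary 4.2.** *Let $B=\sigma=1$, $s\ge1$, $n\ge s+4$, $T\ge24s$ and $\beta>1/2$. Suppose an algorithm satisfies $E\|X(k)-X^*\|^2\le Ck^{-\beta}$ for all $k\ge1$ and all instances of Assumptions 1–4, with exact gradients on a noiseless complete graph. Then*
$$C\ge10^{-6}\,T^{(2\beta-1)(2s+1)}.$$
*In particular, no polynomial in $n$ and $T$ bounds $C$ for all $s$.*

**Proof.** At $k=T^{4s+2}$ we have $\Psi_k=k^{-1/2}$. Theorem 3.7(ii) and Remark 2.1 give $C\ge10^{-6}k^{\beta-1/2}$. For the last statement, take $n=s+4$ and $T=24s$, and let $s\to\infty$. ∎

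**Example 4.3.** For $T=5$ and $s=3$, Lemma 3.4 gives the following load changes before normalization.

| | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|---|
| Agent 1 | 1 | 1 | 1 | 1 | −4 |
| Agent 2 | 0 | −12 | 4 | 4 | 4 |
| Agent 3 | 0 | 11 | 11 | −22 | 0 |
| Agent 4 | 0 | 0 | −16 | 17 | 0 |
| Total | 1 | 0 | 0 | 0 | 0 |

To absorb one unit in period 1, agent 1 must raise a whole run of periods joined by binding ramping limits. Its energy limit makes it give four units back in period 5. Agent 2 must absorb these, and so on.

**Example 4.4.** Consider hourly day-ahead scheduling with $T=24$, $n=23$ and $s=22$, and no bound on prices or cost coefficients. Let each agent observe each period with independent Gaussian noise of standard deviation $10^{-3}$. By Theorem 3.7(iii) and Remark 3.8, every algorithm has worst-case mean squared error at least $1/128$ for all $k\le10^{38}$.

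For bounded data, take quarter-hour periods with $T=96$, $n=10$, $s=4$ and $B=\sigma=1$. By Theorem 3.7(i) and (ii), the minimax risk is of order $k^{-1/2}$ for all $k\le96^{18}\approx5\times10^{35}$. The $1/k$ regime begins only there.

**Example 4.5.** Exponential amplification does not need any single agent to have both ramping and energy limits. Let $T=5s+1$, $c_j=5j+1$ and $y_j=(-4)^j$.

For $1\le j\le s$, mark agent $j$ and give it five singleton blocks at $c_{j-1}+1,\dots,c_j$. Its values are $-y_{j-1}$ on the first four and $-y_j$ on the last. Agent $s+1$ has the value $y_{j-1}$ on each block $[c_{j-1},c_j-1]$, and the value $y_s$ on the block $\{c_s\}$.

These vectors sum to $e_1$. Reading the periods from left to right shows that the sum determines all block values, so the pattern is rigid. Lemma 3.5 then gives an instance with amplification $4^s$. The ramping limits of agents $1,\dots,s$ are inactive, and removing them does not change the solutions.

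## 5. Conclusions

We determined the minimax risk of demand response with noisy resources up to absolute constants, for separable strongly convex costs with $n\ge s+4$ and $T\ge24s$. Ramping and energy limits together amplify resource errors by about $T^s$, and factorially when $s$ is close to $T$. As a result, the algorithm of [1] with averaging is essentially optimal in its exponent among algorithms with polynomial constants.

The bounds are worst-case statements in which the hard instance may depend on $k$. They say nothing about typical data. The estimator attaining Theorem 3.7(i) is centralized and knows the costs, and we have not shown that a distributed algorithm matches it. For $T/24<s\le T-2$ and $B=\infty$, our upper and lower bounds differ by a factor of at most $Te^{O(s)}$.

## Appendix

The following standard results were used.

**Lemma A.1** ([16, Chapters 8 and 19]).

*(a) If each column of a matrix has one entry $1$, one entry $-1$ and zeros elsewhere, then all its minors lie in $\{0,\pm1\}$.*

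*(b) Every point of a polyhedral cone that contains no line is a finite sum of vectors on extreme rays of the cone.*

The next lemma is Le Cam's two-point bound; see [17, Chapter 2].

**Lemma A.2.** *Let $P_+$ and $P_-$ be probability laws with $\mathrm{KL}(P_+\|P_-)\le1/2$, and let $\|X_+-X_-\|_\infty=2\theta$. Then every randomized estimator satisfies $\max_\pm E_\pm\|\hat X-X_\pm\|_\infty^2\ge\theta^2/2$.*

**Proof.** The two squared errors always sum to at least $2\theta^2$. By Pinsker's inequality, $\int\min\{dP_+,dP_-\}\ge1/2$. So the two risks sum to at least $\theta^2$. ∎
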